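# A short correctness proof for discount factor inference

Claude

*Autonomous unpublished manuscript*

**Abstract**
An observed policy in a finite Markov decision process constrains the discount factor of the agent who chose it. Tasdighi Kalat, Sankaranarayanan and Trivedi gave an algorithm that computes all discount factors at which the policy is optimal. They derived its correctness from Smallwood's theorem on optimal policy regions and from linear programming. We give a self-contained proof that uses neither. The points that the algorithm collects are exactly the zeros of one continuous function, and the policy is optimal exactly where that function is nonnegative. The intermediate value theorem then justifies the algorithm's midpoint tests. The proof needs no assumption on the transition probabilities. It also covers one-point intervals, provided repeated roots are kept, and an example shows that this proviso is necessary.

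**Keywords** Discount factor · Markov decision process · Policy optimality · Indifference point

## 1 Introduction

In sequential decision making, the discount factor determines how an agent weighs later rewards against earlier ones. It is rarely observed directly, so one would like to recover it from behavior. The basic question is this: given a finite Markov decision process (MDP) and a policy, for which discount factors $\gamma\in[0,1)$ is the policy optimal?

A small example shows what the answer can look like. An agent is offered a project that costs 1 today, pays 4 tomorrow, and costs 4 the day after. Declining is worth 0, and accepting is worth
$$-1+4\gamma-4\gamma^2=-(1-2\gamma)^2 .$$
An agent who declines reveals nothing, while a rational agent who accepts must have $\gamma=\frac12$. An exact method must therefore detect single points as well as longer intervals.

**Discount factor inference.** Tasdighi Kalat, Sankaranarayanan and Trivedi [8, 9] compare the observed policy with each policy that differs from it in one state. Their algorithm finds the discount factors at which the two tie, keeps those at which the observed policy is optimal, and tests the midpoints between consecutive survivors. Their main theorem [9, Theorem 2] states that this returns all intervals on which the policy is optimal. Their active elicitation method is built on this algorithm.

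**The existing proof.** The proof in [9] rests on three earlier results:

- Smallwood's theorem [7], quoted without proof, is used to place the endpoints of every maximal interval among the ties.
- The linear program for the optimal value justifies the optimality test.
- An eigenvalue argument controls the denominators of the value functions.

The proof then shows that every interval of optimality is output. The reverse inclusion is left implicit.

**A single function suffices.** The algorithm's two subroutines examine the same functions, the slacks in the Bellman inequalities of the observed policy. One subroutine finds their roots and the other checks their signs. A point survives when some slack is zero and none is negative, that is, when the *minimum* slack is zero. The algorithm thus computes the sign table of one continuous function. To prove it correct, we need not know which policies are optimal on adjacent intervals, or even that optimal policies exist.

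**Contributions.**

1. **A direct proof.** We prove both inclusions of [9, Theorem 2] from a geometric series, Cramer's rule and the intermediate value theorem.
2. **Degenerate cases.** We drop the assumption that distinct actions have distinct transition distributions, and we settle the treatment of one-point intervals.
3. **Consequences.** The other two theorems stated in [9], the root isolation guarantee and Smallwood's theorem itself, follow in a paragraph each.

**Organization.** Section 2 discusses earlier work. Section 3 states the problem and proves the one lemma we need. Section 4 gives the algorithm, its proof and the two consequences. Section 5 concludes.

## 2 Related work

**Discounted optimization.** Our Lemma 1 is the optimality criterion behind Howard's policy iteration [6]. We include its standard proof, through the performance difference identity, to keep the argument self-contained. The use of the fact that values are rational in the discount factor goes back to Blackwell [2].

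**Optimal policy regions.** Smallwood [7] computes indifference points and uses them to describe the optimal policies over a range of discount factors. Hordijk, Dekker and Kallenberg [5] treat the whole range by linear programming. Feinberg and He [3] study the points at which the set of optimal policies changes. Grand-Clément and Petrik [4, Sect. 3.2] show that a policy can be optimal on many disjoint intervals, or at a single point. Our opening example uses their device of a tangent parabola.

**Signs of Bellman slacks.** Two earlier arguments are closest to ours. Before turning to Smallwood's theorem, the authors of [9, Sect. 3.1] outline a different procedure, which derives polynomial constraints from the linear program and intersects their sign intervals. Allamigeon, Gaubert, Grand-Clément and Katz [1] work with the slacks under the name of Veinott's comparison vectors. They prove Lemma 1 as their Proposition 3.13, and they show by continuity that the Blackwell threshold is a root of a slack (their Theorem 3.6).

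Neither argument addresses the filtering and midpoint tests of the algorithm studied here, and the only correctness proof we know for it is that of its authors. What we add is the identification of the filtered points with the zeros of the minimum slack, and the count of repeated roots that handles one-point intervals.

## 3 Problem definition

**Definition 1**
An MDP consists of finite nonempty sets $S$ of states and $A$ of actions and, for each $a\in A$, a stochastic matrix $P_a\in\mathbb R^{S\times S}$ and a vector $\mathbf q_a\in\mathbb R^S$ of expected one-step rewards.

Rewards on transitions, as in [9], enter only through $\mathbf q_a(s)=\sum_j P_a(s,j)R_a(s,j)$. A *policy* is a map $\sigma:S\to A$. Row $s$ of $P_\sigma$ and of $\mathbf q_\sigma$ is row $s$ of $P_{\sigma(s)}$ and of $\mathbf q_{\sigma(s)}$, respectively. We write $\sigma[s\to a]$ for $\sigma$ with its action at $s$ replaced by $a$. Inequalities between vectors or matrices are entrywise.

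The powers of $P_\sigma$ have entries in $[0,1]$. Hence, for $\gamma\in[0,1)$, the geometric series converges and gives
$$(I-\gamma P_\sigma)^{-1}=I+\gamma P_\sigma+\gamma^2P_\sigma^2+\cdots\;\ge\; I. \tag{1}$$
The *value* of $\sigma$ is $\mathbf v_\sigma=(I-\gamma P_\sigma)^{-1}\mathbf q_\sigma$. A policy $\pi$ is *optimal at* $\gamma$ if $\mathbf v_\pi\ge\mathbf v_\sigma$ for every policy $\sigma$.

### 3.1 Discount factor inference

**Problem 1**
Given an MDP and a policy $\pi$, compute
$$O=\{\gamma\in[0,1):\pi\text{ is optimal at }\gamma\}.$$

Fix $\pi$. The *slack* of action $a$ at state $s$ is
$$g_{s,a}(\gamma)=\big((I-\gamma P_a)\mathbf v_\pi-\mathbf q_a\big)(s). \tag{2}$$
Substituting $\mathbf v_\pi=\mathbf q_\pi+\gamma P_\pi\mathbf v_\pi$ gives a second expression,
$$g_{s,a}(\gamma)=\big(\mathbf q_\pi-\mathbf q_a+\gamma(P_\pi-P_a)\mathbf v_\pi\big)(s). \tag{3}$$
In particular $g_{s,\pi(s)}\equiv0$.

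By Cramer's rule, each slack is a polynomial in $\gamma$ divided by $\det(I-\gamma P_\pi)$. This determinant is nonzero on $[0,1)$ by (1). So each slack is continuous on $[0,1)$, and it either vanishes identically or has finitely many roots, counted with multiplicity.

**Lemma 1**
*The policy $\pi$ is optimal at $\gamma$ if and only if $g_{s,a}(\gamma)\ge0$ for all $s$ and $a$.*

*Proof*
For a policy $\sigma$, the vector $\mathbf g_\sigma=(I-\gamma P_\sigma)\mathbf v_\pi-\mathbf q_\sigma$ has entries $g_{s,\sigma(s)}(\gamma)$, and
$$\mathbf v_\pi-\mathbf v_\sigma=(I-\gamma P_\sigma)^{-1}\mathbf g_\sigma .$$
If all slacks are nonnegative, then (1) gives $\mathbf v_\pi\ge\mathbf v_\sigma$. If $g_{s,a}(\gamma)<0$, take $\sigma=\pi[s\to a]$. Then $\mathbf g_\sigma$ is negative at $s$ and zero elsewhere, so (1) gives $\mathbf v_\pi-\mathbf v_\sigma\le\mathbf g_\sigma$. Thus $\sigma$ is strictly better than $\pi$ at $s$, and no worse elsewhere. □

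## 4 Passive inference

The algorithm of [9] calls two subroutines.

- isOptimal$(\pi,\gamma)$ checks that $(I-\gamma P_a)\mathbf v_\pi\ge\mathbf q_a$ for every $a$. By (2) and Lemma 1, it decides whether $\gamma\in O$.
- computeIndifferencePoint$(\pi,\pi[s\to a])$ lists the solutions in $[0,1)$ of Eq. (4) of [9]. The left side of that equation is the right side of (3), so the subroutine lists the roots of $g_{s,a}$.

We restate the algorithm in our notation. The iteration $i=k$ is the test for Blackwell optimality that [9] writes separately.

> **Algorithm 1** ([9]). Input: an MDP and a policy $\pi$.
>
> 1. Start with the list $\Gamma=(0)$.
> 2. For each pair $(s,a)$ with $a\ne\pi(s)$, and each $\gamma$ listed by computeIndifferencePoint$(\pi,\pi[s\to a])$: if isOptimal$(\pi,\gamma)$, append $\gamma$ to $\Gamma$.
> 3. Sort $\Gamma$ as $\gamma_1\le\dots\le\gamma_k$, and put $\gamma_{k+1}=1$.
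> 4. For $i=1,\dots,k$: if isOptimal$\big(\pi,(\gamma_i+\gamma_{i+1})/2\big)$, output $[\gamma_i,\gamma_{i+1}]\cap[0,1)$.

We call the $k$ intervals examined in Step 4 *cells*. Two details are left open in [9], and we fix them as follows.

- An identically zero slack contributes no roots. Some such convention is needed for Step 2 to terminate, for instance when all rewards are zero.
- Roots are listed with multiplicity, and $\Gamma$ keeps repeated entries. Since [9] calls $\Gamma$ both a list and a set, the theorem also covers the other reading.

**Theorem 1** ([9, Theorem 2])
*For every MDP and policy $\pi$, the union of the intervals output by Algorithm 1 is exactly $O$. If repeated entries of $\Gamma$ are discarded, the union is still contained in $O$ and still contains every interval of positive length in $O$.*

*Proof*
Let $G$ be the family of slacks that are not identically zero, indexed by their pairs $(s,a)$. Put
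$$m(\gamma)=\min_{g\in G}g(\gamma),$$
with $m\equiv1$ if $G$ is empty. Then $m$ is continuous, and $O=\{m\ge0\}$ by Lemma 1.

Step 2 appends $\gamma$ exactly when some member of $G$ vanishes at $\gamma$ and none is negative, that is, when $m(\gamma)=0$. So $m$ has no zero in the interior $(\gamma_i,\gamma_{i+1})$ of a cell. By the intermediate value theorem it has constant sign there, and continuity at the endpoints gives:

$$\text{a cell whose interior meets }O\text{ is contained in }O. \tag{$*$}$$

*Every output cell lies in $O$.* Its midpoint is in $O$. Either the cell is that single point, or $(*)$ applies.

*Every interval $K\subseteq O$ of positive length is covered.* Let $\gamma\in K$. The finitely many cells of positive length cover $[0,1)$, so one of them contains $\gamma$ and has an interior that meets $K$. By $(*)$ this cell passes the midpoint test.

We have not yet used repeated entries, so this proves the second assertion.

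*Every point $\gamma\in O$ is covered.* If $\gamma$ occurs at least twice in $\Gamma$, then $[\gamma,\gamma]$ is a cell and is output. Suppose it occurs at most once. Every root at $\gamma$ passes the test in Step 2, so at most one member of $G$ vanishes at $\gamma$, and its root is simple. If $\gamma=0$, none vanishes, because Step 1 has already listed 0. A slack with a simple root at $\gamma>0$ is positive immediately to one side of $\gamma$, and the members of $G$ that do not vanish at $\gamma$ are positive near it. Hence $\gamma$ lies in an interval $K\subseteq O$ of positive length, which is covered. □

Repeated roots cannot be ignored in the first assertion, even under the assumption of [9] that distinct actions have distinct transition distributions.

**Example 1**
We encode the project of Sect. 1 with states $1,2,3,4$ and two deterministic actions. Each entry gives the next state and the reward.

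| State | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Action $a$ | $2,\ -1$ | $3,\ 4$ | $4,\ -4$ | $4,\ 0$ |
| Action $b$ | $4,\ 0$ | $1,\ -5$ | $1,\ -5$ | $1,\ -5$ |

For the policy $\pi\equiv a$ we have $\mathbf v_\pi=(-(1-2\gamma)^2,\ 4-4\gamma,\ -4,\ 0)$. Therefore $g_{1,b}=-(1-2\gamma)^2$, while $g_{s,b}=\mathbf v_\pi(s)+5-\gamma\mathbf v_\pi(1)\ge1$ for $s\neq1$. So $O=\{\frac12\}$.

Algorithm 1 builds $\Gamma=(0,\frac12,\frac12)$ and outputs $[\frac12,\frac12]$. Without the repeated entry, it tests only the midpoints $\frac14$ and $\frac34$ and outputs nothing.

### 4.1 Root isolation

Suppose that each root $\gamma$ is known only through a bracket $\gamma^-\le\gamma\le\gamma^+$ whose endpoints are within $\delta$ of $\gamma$. This includes the brackets $\gamma\pm\delta$ used in the proof of [9, Theorem 3]. The modified Step 2 appends those endpoints $\gamma^\pm$ that lie in $O$. As in [9], assume that distinct entries of the exact list $\Gamma$ are more than $2\delta$ apart.

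**Corollary 1** ([9, Theorem 3])
*If $[\ell,u]$ is a maximal interval in $O$ with $\ell<u$, then the output of the modified algorithm covers $[\ell+\delta,u-\delta]$.*

*Proof*
Maximality and the continuity of $m$ give $m(u)=0$, and also $m(\ell)=0$ unless $\ell=0$. So $\ell$ and $u$ belong to the exact list, and $u-\ell>2\delta$. Put $y=u^-$, and put $x=\ell^+$ if $\ell>0$ and $x=0$ otherwise. Then
$$\ell\le x\le\ell+\delta<u-\delta\le y\le u .$$
Hence $x$ and $y$ are in the modified list. Every cell between them has its midpoint in $[\ell,u]$ and is output. □

### 4.2 Optimal policy regions

Smallwood's theorem, in the form quoted as [9, Theorem 1], can now be deduced from $(*)$.

**Corollary 2** (Smallwood [7])
*There are points $0=c_0\le\dots\le c_r<c_{r+1}=1$ and policies $\pi_0,\dots,\pi_r$ such that $\pi_i$ is optimal on $[c_i,c_{i+1}]\cap[0,1)$. For $i<r$, the policies $\pi_i$ and $\pi_{i+1}$ differ in exactly one state and have equal values at $c_{i+1}$.*

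*Proof*
At any $\gamma$, a policy maximizing $\sum_s\mathbf v_\sigma(s)$ has no negative slack, since the switch in the proof of Lemma 1 would increase the sum. It is therefore optimal.

Cut $[0,1)$ at the entries of the lists $\Gamma$ of all policies. On each piece, choose a policy that is optimal at the midpoint. By $(*)$ it is optimal on the closure of the piece in $[0,1)$. Merge adjacent pieces that received the same policy.

At a remaining cut $c>0$, the policies on the two sides are both optimal, so they have a common value $\mathbf v$. Any policy $\sigma$ that agrees at each state with one of them satisfies $\mathbf v=\mathbf q_\sigma+cP_\sigma\mathbf v$ row by row, so it also has value $\mathbf v$. Pass from the left policy to the right one by changing one state at a time, and assign $[c,c]$ to each intermediate policy. □

## 5 Conclusion

The inference algorithm of Tasdighi Kalat, Sankaranarayanan and Trivedi lists the zeros of the minimum Bellman slack of the observed policy and tests its sign between them. This observation proves the algorithm correct on every finite MDP, without any theory of optimal policy regions. It also has a practical consequence: an exact implementation should keep repeated roots, because a discount factor at which the policy is optimal only in isolation always appears as a repeated entry of the list.

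## References

1. Allamigeon, X., Gaubert, S., Grand-Clément, J., Katz, R.: Sharper bounds on the thresholds for sensitive and Blackwell optimality (2026). arXiv:2610.10295
2. Blackwell, D.: Discrete dynamic programming. Ann. Math. Stat. **33**, 719–726 (1962)
3. Feinberg, E.A., He, G.: Properties of turnpike functions for discounted finite MDPs (2025). arXiv:2502.05375
4. Grand-Clément, J., Petrik, M.: Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor (2023). arXiv:2302.00036
5. Hordijk, A., Dekker, R., Kallenberg, L.C.M.: Sensitivity-analysis in discounted Markovian decision problems. OR Spektrum **7**(3), 143–151 (1985)
6. Howard, R.A.: Dynamic Programming and Markov Processes. MIT Press, Cambridge (1960)
7. Smallwood, R.D.: Optimum policy regions for Markov processes with discounting. Oper. Res. **14**(4), 658–669 (1966)
8. Tasdighi Kalat, S., Sankaranarayanan, S., Trivedi, A.: What is your discount factor? In: QEST+FORMATS 2024, pp. 322–336. Springer (2024)
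9. Tasdighi Kalat, S., Sankaranarayanan, S., Trivedi, A.: Active discount factor elicitation via reward modification. Int. J. Softw. Tools Technol. Transf. **28**, 55–70 (2026). https://doi.org/10.1007/s10009-026-00851-3
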